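\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\PDG}{P_{\mathrm{DG}}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\begin{document}
\title{Privacy Amplification for BandMF under Dependent Batch Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong and Ganesh gave a near-exact privacy analysis of BandMF, the variant of DP-SGD with banded correlated noise. It assumes that every example follows one specific Markov chain, $b$-min-sep subsampling, and does so independently of the other examples. We remove both assumptions. Their pair of distributions is the exact worst case over all samplers, however dependent, that keep participations $b$ iterations apart and obey an upper bound on a lagged conditional participation probability. We identify the exact worst case for a whole family of such bounds, and compute its likelihood ratio by dynamic programming. In the multi-attribution setting, we show that the guarantee stated by Dong and Ganesh and their conjectured extension of it are both false. We prove that, after an explicit change to the sampling probabilities, both of their samplers satisfy an amplified guarantee on every attribution graph. Our analysis also permits a hard cap on the batch size without doubling the sensitivity.
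\end{abstract}

\section{Introduction}

Private training with DP-SGD \cite{abadi} benefits from two ideas that are hard to analyze together. Random batches amplify privacy, and correlating the noise across iterations (DP-MF \cite{denisov}) reduces the error that accumulates in the model. For banded correlations (BandMF \cite{banded}), Dong and Ganesh \cite{dg} combined the two through \emph{$b$-min-sep subsampling}: an example joins a batch with probability $p$ unless it was used in the last $b-1$ iterations. Their main theorem computes the likelihood ratio of the worst-case output distributions, which Monte Carlo accounting turns into a near-exact privacy guarantee.

This analysis needs the participation law to be known exactly, and it needs different examples to be sampled independently. Its recent extension to other samplers \cite{mg} keeps both requirements. The first fails if examples are sometimes unavailable. The second fails if batches have a maximum size, or if examples that share an owner exclude each other. Neither failure is harmless. Lowering the sampling probability in one iteration can make privacy worse, and the gradients of other examples can reveal when the sensitive example was sampled.

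In this work we replace both requirements by one inequality. We bound the probability of participating in iteration $i$, given the example's own history \emph{up to iteration $i-b$} and the entire schedule of all other examples. Every $b$-separated sampler that obeys such a bound is dominated by one explicit renewal process, which itself obeys the bound. The resulting guarantee is therefore tight for the class, and we give a recursion for its likelihood ratio. The main theorem of \cite{dg} is the case of one particular bound, met with equality by independent examples.

Our main application is the multi-attribution setting \cite{multi}, in which an example may belong to several users. The samplers proposed for it in \cite{dg} are dependent, and we show that the guarantees stated and conjectured for them do not hold. Our theorem supplies correct guarantees for both.

\section{Background}

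\subsection{Differential Privacy}

We index the examples of a dataset by $e\in[m]$. A \emph{unit} is a set $U\subseteq[m]$ of at most $k$ examples that are protected together. For example-level privacy the units are singletons. For user-level privacy a unit consists of the examples attributed to one user, and the attribution is public. Throughout, $D'$ is obtained from $D$ by replacing the examples of one unit by $\bot$, whose gradient is always zero.

The hockey-stick divergence is $H_\alpha(P,Q)=\sup_E\,(P(E)-\alpha Q(E))$. A mechanism $\calM$ is $(\varepsilon,\delta)$-DP if, for all such $D,D'$, the divergence $H_{e^\varepsilon}$ between $\calM(D)$ and $\calM(D')$ is at most $\delta$ in both orders.

\begin{definition}
$(P,Q)$ is a \emph{dominating pair} for $\calM$ if for all $D,D'$ as above and all $\alpha>0$,
\[H_\alpha(\calM(D),\calM(D'))\le H_\alpha(P,Q)\quad\text{and}\quad H_\alpha(\calM(D'),\calM(D))\le H_\alpha(Q,P).\]
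\end{definition}

\subsection{DP-MF and BandMF}

A \emph{sampler} is a distribution over schedules $\calB=(B_1,\dots,B_n)$ of batches $B_i\subseteq[m]$. The schedule does not depend on the noise or on the contents of the examples. Row $i$ of a matrix $G$ is $\sum_{e\in B_i}g_{i,e}$, where the clipped gradient $g_{i,e}\in\mathbb{R}^d$ has norm at most $1$ and is a function of example $e$ and of the earlier outputs. DP-MF releases the rows of $G+\bfC^{-1}Z$ in order, where $Z$ has i.i.d.\ $\calN(0,\sigma^2)$ entries. Equivalently, it releases the rows of $Y=\bfC G+Z$.

As in \cite{dg}, the invertible matrix $\bfC\in\mathbb{R}^{n\times n}$ is lower-triangular and non-negative. It is \emph{$b$-banded} if $\bfC_{t,i}=0$ for $t\ge i+b$. We write $\bfc_i$ for its $i$th column.

\subsection{Privacy Accounting and Amplification}

For a unit $U$, let $x_i=|B_i\cap U|$, and let $\calB^{-U}=(B_i\setminus U)_{i\le n}$ be the schedule of all other examples. Let $z\sim Q:=\calN(0,\sigma^2I_n)$. If $U$ is sampled independently of $\calB^{-U}$, the privacy analysis reduces to comparing $\bfC x+z$ with $z$ \cite[Lemma 4.5]{mmcc}. Section~\ref{sec:counter} shows that this reduction is invalid without independence.

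Monte Carlo accounting \cite{wang,nearexact} estimates $H_\alpha(P,Q)=\E_{y\sim P}(1-\alpha Q(y)/P(y))_+$, and likewise $H_\alpha(Q,P)$, by a sample mean. A verification step converts the estimates to a formal guarantee \cite[Appendix A]{dg}. Our task is thus to find a dominating pair that we can sample and whose likelihood ratio we can evaluate.

\section{Past Work and Our Contributions}

\mypar{$b$-min-sep subsampling of \cite{dg}} Theorem 5.1 of \cite{dg} computes $P/Q$ for independent $b$-min-sep subsampling with $b$-banded $\bfC$. Theorem 6.1 of that paper states an extension to a multi-attribution sampler, and Conjecture 6.2 proposes the same guarantee for a second sampler.

\mypar{Other analyses of amplified DP-MF} Cyclic sampling \cite{banded} reduces BandMF to DP-SGD by confining each example to one residue class modulo $b$. Conditional composition \cite{mmcc} handles general matrices but is not tight. Balls-in-bins sampling has a near-exact Monte Carlo analysis \cite{nearexact} and deterministic upper bounds \cite{sk}. Most recently, McKenna and Ganesh \cite{mg} extended the dynamic program of \cite{dg} to samplers with a fixed number of participations. They list independence across examples as a requirement of the analysis.

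\mypar{Dependent batches} Chua et al.\ \cite{chua} showed that under shuffling, the gradients of other examples can be used to weaken amplification. Our counterexamples exploit the same effect. Truncating a batch also creates dependence. The analyses of \cite{trunc} and \cite[Appendix D]{dg} pay for it with doubled sensitivity in truncated iterations. Feldman, McMillan and Talwar \cite{fmt} avoid the doubling for DP-SGD by adding dummy examples.

\mypar{Shearer's measure} When our bound is constant, the worst-case process is Shearer's extremal measure for the Lov\'asz Local Lemma \cite{shearer}, on a power of the path. Its uniqueness, its closure under independent thinning, and the threshold for its existence are known \cite{ht1,ht2}. Lemmas~\ref{lem:unique} and~\ref{lem:thin} extend the first two facts to rates that depend on the history.

\mypar{Our contributions}
\begin{itemize}
\item In Section~\ref{sec:lag} we define lagged participation rates and show that a bound on them yields a monotone coupling.
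\item In Section~\ref{sec:mc} we prove our main result, Theorem~\ref{thm:main}. It gives the tight dominating pair for all samplers obeying such a bound, and computes its likelihood ratio in time $O(n(b+k))$. Theorem~\ref{thm:known} complements it with an accountant for explicitly known dependent samplers, with no restriction on their rates.
\item In Section~\ref{sec:multi} we disprove the privacy claim in Theorem 6.1 of \cite{dg} and also their Conjecture 6.2, and we prove corrected versions of both. Appendix~\ref{app:cap} treats capped batches.
\end{itemize}
Our improvement is in which samplers can be analyzed. For independent $b$-min-sep subsampling the pair of \cite{dg} was already tight, and we do not reduce the number of Monte Carlo samples. We report no training experiments.

\section{Samplers with Bounded Lagged Rates}\label{sec:lag}

Call $x\in\{0,\dots,k\}^n$ \emph{$b$-separated} if $x_ix_j=0$ whenever $0<|i-j|<b$. One might expect that any $b$-separated sampler that picks an eligible example with probability at most $p$ is as private as $b$-min-sep subsampling. This is false even for independent examples. Take $b=2$, $n=3$ and $0<p<1$. Under $b$-min-sep subsampling $\Pr[x_3=1]=p(1-p(1-p))$, but if nobody is sampled in iteration $2$ then $\Pr[x_3=1]=p$. For $\bfC=\mathrm{diag}(\eta,\eta,1)$ and $\eta\to0$, the divergence $H_1$ tends to $\Pr[x_3=1]\cdot H_1(\calN(1,\sigma^2),\calN(0,\sigma^2))$. So skipping an iteration makes privacy worse.

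The difficulty is that a recent participation suppresses the next one. We avoid it by leaving the last $b-1$ iterations out of the conditioning. Write $x_{\le t}=(x_1,\dots,x_t)$, which is empty if $t\le0$. Define the \emph{idle time}
\[a_i(x)=i-b-\ell,\]
where $\ell$ is the largest index in $[1,i-b]$ with $x_\ell>0$, or $\ell=1-b$ if there is none. It depends only on $x_{\le i-b}$, and
\begin{equation}\label{eq:mono}
x_{\le i-b}\le x'_{\le i-b}\ \text{ coordinatewise}\quad\Longrightarrow\quad a_i(x)\ge a_i(x').
\end{equation}

\begin{definition}\label{def:bounded}
An \emph{envelope} is a sequence $r_0\ge r_1\ge\dots\ge r_{b-1}\ge0$, extended by $r_a=r_{b-1}$ for $a\ge b$. Let $J$ be a random variable with values in $[k]$. A sampler is \emph{$(r,J)$-bounded} if for every unit $U$, almost surely $x$ is $b$-separated and
\begin{equation}\label{eq:bounded}
\Pr\big[x_i\ge j\ \big|\ x_{\le i-b},\,\calB^{-U}\big]\le r_{a_i(x)}\Pr[J\ge j]\qquad\text{for all } i\in[n],\ j\in[k].
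\end{equation}
\end{definition}

For example-level privacy, $k=1$ and $J=1$. No other assumption is made on the joint law of the batches.

We next construct the process that meets \eqref{eq:bounded} with equality. Define
\begin{equation}\label{eq:survival}
F_a=1\quad(a\le0),\qquad F_{a+1}=F_a-r_aF_{a+1-b}\quad(0\le a<n).
\end{equation}
We call $r$ \emph{admissible} if $F_1,\dots,F_n\ge0$, which can be checked in $O(n)$ time. In that case $F$ is non-increasing, so Algorithm~\ref{alg:extremal} is well defined.

\begin{algorithm}[H]
\caption{The extremal participation process}\label{alg:extremal}
\textbf{Parameters:} Admissible envelope $r$, law of $J$, separation $b$, iterations $n$.
\begin{algorithmic}[1]
\State $x^*\gets0$, \ $\ell\gets1-b$
\Loop
\State Draw a fresh $W\in\{0,\dots,n\}$ with $\Pr[W\ge a]=F_a$, and set $\ell\gets\ell+b+W$.
\State If $\ell>n$, \Return $x^*$. Otherwise set $x^*_\ell$ to a fresh copy of $J$.
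\EndLoop
\end{algorithmic}
\end{algorithm}

We write $s_i=\mathbf{1}[x_i^*>0]$.

\begin{lemma}\label{lem:exist}
If $r$ is admissible, then $\Pr[s_i=1\mid s_{\le i-b}]=r_{a_i(s)}$ for all $i\in[n]$. Conversely, if some random $b$-separated vector in $\{0,1\}^n$ satisfies this identity for an envelope $r$, then $r$ is admissible.
\end{lemma}

\begin{proof}
Condition on a value of $s_{\le i-b}$ of positive probability, and let $a=a_i(s)=i-b-\ell$. The conditioning tells us about the draw $W$ that follows $\ell$ only that $\ell+b+W>i-b$, that is, $W\ge a+1-b$. A participation strictly between $i-b$ and $i$ rules out one at $i$, so $s_i=1$ exactly when $W=a$. The conditional probability is $(F_a-F_{a+1})/F_{a+1-b}=r_a$.

Conversely, let $s$ be any such vector. By separation, the events $\{s_{\le a}=0,\ s_{a+1}=1\}$ and $\{s_{\le a+1-b}=0,\ s_{a+1}=1\}$ coincide, and the second has probability $r_a\Pr[s_{\le a+1-b}=0]$. Hence the numbers $\Pr[s_{\le a}=0]$ satisfy \eqref{eq:survival}, and $F_a\ge0$.
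\end{proof}

Say that a random $b$-separated vector $x$ has \emph{lagged rates} $\rho$ if $\Pr[x_i\ge j\mid x_{\le i-b}]=\rho_i(j\mid x_{\le i-b})$ almost surely for all $i\in[n]$ and $j\in[k]$. These rates ignore $b-1$ coordinates of the past, yet they lose no information.

\begin{lemma}\label{lem:unique}
Two random $b$-separated vectors with the same lagged rates have the same law.
\end{lemma}

\begin{proof}
We show by induction on $i$ that $\rho$ determines the law of $x_{\le i}$. Let $w\in\{0,\dots,k\}^i$ be $b$-separated, and put $\rho_i(k+1\mid\cdot)=0$. If $w_i=j\ge1$, separation forces the preceding $b-1$ coordinates to vanish, so
\[\Pr[x_{\le i}=w]=\Pr[x_{\le i-b}=w_{\le i-b}]\cdot\big(\rho_i(j\mid w_{\le i-b})-\rho_i(j+1\mid w_{\le i-b})\big).\]
If $w_i=0$, then $\Pr[x_{\le i}=w]=\Pr[x_{\le i-1}=w_{\le i-1}]-\sum_{j=1}^k\Pr[x_{\le i}=(w_{\le i-1},j)]$. Each term of the sum is either zero by separation or given by the first case.
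\end{proof}

\begin{lemma}\label{lem:thin}
Let $r$ be admissible. For each $i$ and each $b$-separated prefix $w$ of length $\max\{i-b,0\}$, let $\rho_i(j\mid w)$ be non-increasing in $j$, with $0\le\rho_i(j\mid w)\le r_{a_i(w)}\Pr[J\ge j]$. Then there is a random vector $x'$ with lagged rates $\rho$, coupled with $x^*$ so that $x'\le x^*$ almost surely.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_n$ be i.i.d.\ uniform on $(0,1)$ and independent of $s$. Realize $x^*$, and define $x'$ recursively, by
\[x_i^*=s_i\cdot\big|\{j\in[k]:u_i\le\Pr[J\ge j]\}\big|,\qquad x_i'=s_i\cdot\big|\{j\in[k]:u_i\,r_{a_i(s)}\le\rho_i(j\mid x'_{\le i-b})\}\big|.\]
The vector $x'$ is $b$-separated because $s$ is. Since $x'$ vanishes wherever $s$ does, \eqref{eq:mono} applied to the supports gives $a_i(x')\ge a_i(s)$. As $r$ is non-increasing,
\begin{equation}\label{eq:thin}
\rho_i(j\mid x'_{\le i-b})\le r_{a_i(x')}\Pr[J\ge j]\le r_{a_i(s)}\Pr[J\ge j].
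\end{equation}
Almost surely $s_i=1$ implies $r_{a_i(s)}>0$, so \eqref{eq:thin} gives $x_i'\le x_i^*$.

Now condition on $s_{\le i-b}$ and $u_{\le i-b}$, which determine $x'_{\le i-b}$. By Lemma~\ref{lem:exist}, $s_i=1$ with probability $r_{a_i(s)}$, independently of $u_i$. If $r_{a_i(s)}>0$, the event $x_i'\ge j$ therefore has probability
\[r_{a_i(s)}\cdot\frac{\rho_i(j\mid x'_{\le i-b})}{r_{a_i(s)}}=\rho_i(j\mid x'_{\le i-b}),\]
where the fraction is at most $1$ by \eqref{eq:thin}. If $r_{a_i(s)}=0$, both this probability and $\rho_i(j\mid x'_{\le i-b})$ vanish. The tower property shows that $x'$ has lagged rates $\rho$.
\end{proof}

\subsection{Comparison to $b$-min-sep subsampling}\label{sec:compare}

We record three envelopes, taking $k=1$ in the discussion. By Lemmas~\ref{lem:thin} and~\ref{lem:exist}, any envelope that lies below an admissible envelope is admissible.

\mypar{The geometric envelope} Under $b$-min-sep subsampling \cite[Algorithm 1]{dg}, an example with idle time $a$ participates in iteration $i$ exactly when it declines in the $\min\{a,b-1\}$ preceding iterations and then accepts. So \eqref{eq:bounded} holds with equality for
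\begin{equation}\label{eq:geo}
r_a=p(1-p)^{\min\{a,\,b-1\}}.
\end{equation}
By Lemmas~\ref{lem:exist} and~\ref{lem:unique}, this envelope is admissible for every $p\in[0,1]$, and $x^*$ has exactly the law analyzed in \cite{dg}.

\mypar{The flat envelope} Let
\[q_b=\frac{(b-1)^{b-1}}{b^b}\ \ge\ \frac1{\mathrm{e}b}.\]
This is the smallest entry of \eqref{eq:geo} at $p=1/b$. Hence the constant envelope $r\equiv q$ is admissible for all $n$ whenever $q\le q_b$. This is the case of Shearer's measure, and $q_b$ is its known threshold \cite{ht2}.

\mypar{Uncertain probabilities} Suppose that examples are independent, and that an eligible example joins with an unknown probability in $[p_-,p_+]$ that may depend on the iteration and on its own history. The argument for \eqref{eq:geo} gives \eqref{eq:bounded} with $r_a=p_+(1-p_-)^{\min\{a,b-1\}}$. This envelope is admissible, for instance, when $p_+\le q_b$. The choice $p_-=0$ covers every fixed pattern of unavailability.

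\section{Monte Carlo Accounting for Dependent Samplers}\label{sec:mc}

Let $P$ be the law of $\bfC x^*+z$, which we can sample using Algorithm~\ref{alg:extremal}. It is a mixture of exponentially many Gaussians, so we need a recursion for $P/Q$. For $y\in\mathbb{R}^n$ and $i\in[n]$, let
\[\xi_{i,j}=\exp\left(\frac{2j\langle\bfc_i,y\rangle-j^2\|\bfc_i\|_2^2}{2\sigma^2}\right),\qquad\xi_i=\sum_{j=1}^k\Pr[J=j]\,\xi_{i,j}.\]
For $t\le0$ set $\xi_t=L_t=1$ and $K_t=\mathbf{1}[t=1-b]$. For $i=1,\dots,n$ compute
\begin{equation}\label{eq:rec}
K_i=r_{b-1}L_{i-b}+\sum_{a=0}^{b-2}(r_a-r_{b-1})\,\xi_{i-b-a}K_{i-b-a},\qquad L_i=L_{i-1}+(\xi_i-1)K_i.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\bfC$ be non-negative and lower-triangular, and let $r$ be an admissible envelope.
\begin{enumerate}
\item $(P,Q)$ is a dominating pair for DP-MF with every $(r,J)$-bounded sampler.
\item For some $(r,J)$-bounded sampler and some $D,D'$, the output $Y$ has laws exactly $P$ and $Q$.
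\item If $\bfC$ is $b$-banded, then $L_n=P(y)/Q(y)$ for every $y$.
\end{enumerate}
\end{theorem}

With the envelope \eqref{eq:geo}, the pair $(P,Q)$ is that of \cite[Theorem 5.1]{dg}. So the guarantee computed there for one sampler holds, with no loss, for every $b$-separated sampler that satisfies the corresponding inequality \eqref{eq:bounded}.

The proof uses the following reduction, in which we reveal the other examples' schedule before discarding their gradients.

\begin{lemma}\label{lem:reveal}
Fix any sampler and a unit $U$. Suppose that conditioned on each value $h$ of $\calB^{-U}$, the vector $x$ can be coupled with a finitely supported vector $x^h$ so that $x\le x^h$. Let $P_h$ be the law of $\bfC x^h+z$. If $D'$ zeroes out $U$, then for all $\alpha>0$,
\[H_\alpha(\calM(D),\calM(D'))\le\E_h H_\alpha(P_h,Q),\qquad H_\alpha(\calM(D'),\calM(D))\le\E_h H_\alpha(Q,P_h).\]
\end{lemma}

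\begin{proof}
Condition on $\calB^{-U}=h$ and define
\[\widetilde Y_t=Y_t-\sum_{i\le t}\bfC_{t,i}\sum_{e\in B_i\setminus U}g_{i,e}(Y_{<i}).\]
The subtracted term depends only on $h$ and $Y_{<t}$. So the map $Y\mapsto\widetilde Y$ can be inverted row by row. It is the same map for $D$ and $D'$, and therefore preserves both divergences. Under $D'$ we have $\widetilde Y=Z$. Under $D$ we have $\widetilde Y_t=m_t+Z_t$, where
\[m_t=\sum_{i\le t}\bfC_{t,i}\sum_{e\in B_i\cap U}g_{i,e}(Y_{<i}),\qquad\|m_t\|_2\le(\bfC x)_t\le(\bfC x^h)_t.\]
Here $m_t$ is a function of $\widetilde Y_{<t}$ and of $\omega=((B_i\cap U)_{i\le n},x^h)$, which we may take to be independent of $Z$. The vector-to-scalar reduction (Lemma~\ref{lem:scalar}) bounds the conditional divergences by those of $(P_h,Q)$. Finally, $\calB^{-U}$ has the same law under $D$ and $D'$, and $H_\alpha$ is jointly convex, so we may average over $h$.
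\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, fix $U$ and a value $h$ of $\calB^{-U}$. Let $\rho$ be the lagged rates of $x$ conditioned on $h$, set to zero on prefixes of probability zero. By \eqref{eq:bounded}, Lemma~\ref{lem:thin} gives a vector $x'\le x^*$ with lagged rates $\rho$. By Lemma~\ref{lem:unique}, $x'$ has the conditional law of $x$. So Lemma~\ref{lem:reveal} applies with $x^h=x^*$ for every $h$.

For the second part, take a single unit of $k$ examples, each with the constant gradient $1\in\mathbb{R}$, and let $B_i$ consist of the first $x_i^*$ of them. This sampler is $(r,J)$-bounded by Lemma~\ref{lem:exist}. Its output is $\bfC x^*+z$ under $D$ and $z$ under $D'$.

For the third part, columns of $\bfC$ whose indices differ by at least $b$ have disjoint supports. Hence $\|\bfC x^*\|_2^2=\sum_i(x_i^*)^2\|\bfc_i\|_2^2$, and averaging over the independent copies of $J$ gives
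\[\frac{P(y)}{Q(y)}=\E\exp\left(\frac{2\langle\bfC x^*,y\rangle-\|\bfC x^*\|_2^2}{2\sigma^2}\right)=\E\,\Pi_n,\qquad\text{where }\ \Pi_t=\prod_{1\le i\le t}\xi_i^{s_i}.\]
Extend $s$ by $s_t=\mathbf{1}[t=1-b]$ for $t\le0$. The extended sequence is still $b$-separated. We show by induction that $K_t=\E[s_t\Pi_{t-1}]$ and $L_t=\E\,\Pi_t$. Both identities hold for $t\le0$. For $i\ge1$, separation and Lemma~\ref{lem:exist} give
\[\E[s_i\Pi_{i-1}]=\E[s_i\Pi_{i-b}]=\E[r_{a_i(s)}\Pi_{i-b}].\]
At most one of the variables $s_{i-b-a}$ with $0\le a\le b-2$ is nonzero, so
\[r_{a_i(s)}=r_{b-1}+\sum_{a=0}^{b-2}(r_a-r_{b-1})\,s_{i-b-a}.\]
For each index $t=i-b-a$ in this sum, separation gives $s_t\Pi_{i-b}=\xi_ts_t\Pi_{t-1}$. Substituting and using the induction hypothesis yields $\E[s_i\Pi_{i-1}]=K_i$. Taking expectations in $\Pi_i=\Pi_{i-1}+(\xi_i-1)s_i\Pi_{i-1}$ then yields $\E\,\Pi_i=L_i$.
\end{proof}

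Computing all $\xi_i$ and running \eqref{eq:rec} takes $O(n(b+k))$ arithmetic operations and exponentials. For $k\le b$ this is the cost of reading a general $b$-banded matrix. For the flat envelope the recursion is simply
\begin{equation}\label{eq:flat}
L_i=L_{i-1}+q\,(\xi_i-1)\,L_{i-b}.
\end{equation}

\subsection{Samplers with known transition probabilities}

Theorem~\ref{thm:main} takes the worst case over $\calB^{-U}$ and needs an admissible envelope. When the sampler is known explicitly, we can instead average over $\calB^{-U}$, at any sampling rate.

From now on we also view a schedule as the set of pairs $\{(e,i):e\in B_i\}$. Say that a sampler has \emph{memory $b-1$} if the law of each batch, given the earlier batches, depends only on the last $b-1$ of them. Suppose also that its support is closed under deleting pairs. Then every possible value $h$ of $\calB^{-U}$ is itself a schedule of positive probability. For nonempty $T\subseteq U$ define
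\[\lambda_i(T)=\frac{\Pr[\calB=h\cup(T\times\{i\})]}{\Pr[\calB=h]}.\]
With $f_i=f_i^0=1$ for $i>n$, compute
\begin{equation}\label{eq:known}
f_i=f_{i+1}+f_{i+b}\sum_{\emptyset\ne T\subseteq U}\lambda_i(T)\,\xi_{i,|T|},\qquad f_i^0=f_{i+1}^0+f_{i+b}^0\sum_{\emptyset\ne T\subseteq U}\lambda_i(T).
\end{equation}

\begin{theorem}\label{thm:known}
Let $\bfC$ be $b$-banded. Suppose that the sampler has memory $b-1$, that its support is closed under deletion, and that $x$ is $b$-separated for the unit $U$. If $D'$ zeroes out $U$, both divergences between $\calM(D)$ and $\calM(D')$ are at most the corresponding divergences between $(\calB^{-U},\bfC x+z)$ and $(\calB^{-U},z)$. The likelihood ratio of the latter pair at $(h,y)$ is $f_1/f_1^0$.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:reveal} with $x^h=x$. For the second, write the probability of a schedule as the product of its $n$ transition probabilities. All of them are positive at $h$. Inserting $T\times\{i\}$ changes only the factors with indices in $[i,i+b-1]$. For a $b$-separated set $I\subseteq[n]$ these intervals are disjoint, so for nonempty sets $T_i\subseteq U$,
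\[\Pr\Big[\calB=h\cup\bigcup_{i\in I}(T_i\times\{i\})\Big]=\Pr[\calB=h]\prod_{i\in I}\lambda_i(T_i).\]
Thus, given $h$, the pattern $(I,(T_i))$ has probability proportional to $\prod_{i\in I}\lambda_i(T_i)$. By bandedness, its Gaussian likelihood ratio is $\prod_{i\in I}\xi_{i,|T_i|}$. Splitting on whether $i\in I$ shows that $f_i^0$ is the total weight of the patterns with $I\subseteq[i,n]$, and that $f_i$ is the same sum with each weight multiplied by its likelihood ratio. The claim follows at $i=1$.
\end{proof}

Each $\lambda_i(T)$ involves at most $2b$ transition probabilities, so one Monte Carlo sample needs one run of the sampler and $O(nb2^k)$ such evaluations. Unlike Theorem~\ref{thm:main}, this accountant must be run separately for units that are not symmetric to each other.

\section{Multi-Attribution Setting}\label{sec:multi}

In the multi-attribution setting \cite{multi}, every example is attributed to a nonempty set of users, and every user has at most $k$ examples. Let $N(e)$ be the set of examples that share a user with $e$, including $e$ itself. Algorithm~\ref{alg:multi} describes two ways to keep each user's participations $b$-separated. With $p_e\equiv p$ and no cap, variants (S) and (B) are Algorithms 3 and 4 of \cite{dg}.

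\begin{algorithm}[H]
\caption{The exclusion samplers of \cite{dg}, with individual probabilities and an optional cap}\label{alg:multi}
\textbf{Parameters:} Probabilities $p_e\in(0,1)$, separation $b$, iterations $n$, and for variant (B) a cap $B_{\max}\le\infty$.
\begin{algorithmic}[1]
\For{$i\in[n]$}
\State $X_i\gets$ the union over $\max\{1,i-b+1\}\le j<i$ of $S_j$ in variant (S), or of $B_j$ in variant (B).
\State $V_i\gets[m]\setminus\bigcup_{e\in X_i}N(e)$
\State Put each $e\in[m]$ in $S_i$ independently with probability $p_e$, and set $B_i\gets S_i\cap V_i$.
\State In variant (B), repeat the previous step until $|B_i|\le B_{\max}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Why the single-user analysis fails}\label{sec:counter}

Take $p_e\equiv p$ and no cap. Consider the process in which $x_i=0$ if one of the previous $b-1$ coordinates is positive, and $x_i\sim\Bin(k,p)$ otherwise. Let $\PDG$ be the law of $\bfC x+z$ for this process. Theorem 6.1(1) of \cite{dg} asserts that variant (S) satisfies every DP guarantee of $(\PDG,Q)$, and Conjecture 6.2 asserts the same for variant (B). The proof given there begins by setting the gradients of all other examples to zero. This step loses information, because the absence of an example's neighbors signals that it was sampled.

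\begin{proposition}\label{prop:counter}
Let $k=2$, $b\ge2$, $n\ge2$ and $\sigma>0$, and let $\bfC$ be $b$-banded.
\begin{enumerate}
\item Fix $\varepsilon>0$. For both variants and every $p\in(0,1)$, the supremum of $H_{e^\varepsilon}(\calM(D),\calM(D'))$ over attributions and adjacent datasets is at least
\[p\cdot H_{e^\varepsilon}\big(\calN(\bfC_{1,1},\sigma^2),\calN(0,\sigma^2)\big).\]
In contrast, $H_{e^\varepsilon}(\PDG,Q)$ and $H_{e^\varepsilon}(Q,\PDG)$ are $O(p^2)$ as $p\to0$.
\item Let $\bfC$ be Toeplitz with $b$ positive bands, and let $p\in(0,1)$ be arbitrary. On a dataset of three examples, variant (B) violates the guarantee of $(\PDG,Q)$ for all sufficiently large $\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts we protect a user $u$. The examples of $u$ have the constant gradient $(1,0)$, and all other examples have the constant gradient $(0,1)$. Write $\alpha=e^\varepsilon$ and $X=\PDG/Q$. Since $X\ge(1-p)^{2n}$, we have $H_\alpha(Q,\PDG)=0$ once $\alpha\ge(1-p)^{-2n}$. So only $H_\alpha(\PDG,Q)$ needs an upper bound.

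\emph{Part 1.} Attribute an example $e_0$ to users $u,v_1,\dots,v_M$, and for each $j\in[M]$ attribute an example $e_j$ to $v_j$ alone. The two variants agree in the first two iterations. If $e_0\in B_1$, then $B_2$ is empty. Otherwise $B_2$ contains a $\Bin(M,p(1-p))$ number of the examples $e_1,\dots,e_M$. Let $E$ be the event that the second coordinate of the second noisy gradient is below $Mp(1-p)/2$. The noise does not depend on $M$. So under both datasets, the symmetric difference of $E$ and $\{e_0\in B_1\}$ has probability tending to $0$ as $M\to\infty$. For a measurable $O\subseteq\mathbb{R}$, the probability of $E\cap\{Y_{1,1}\in O\}$ thus tends to $p\,\calN(\bfC_{1,1},\sigma^2)(O)$ under $D$ and to $p\,\calN(0,\sigma^2)(O)$ under $D'$. Optimizing over $O$ proves the lower bound.

For the upper bound, use $(X-\alpha)_+\le(X-1)^2/(4(\alpha-1))$. With $x,x'$ independent copies of the process defining $\PDG$, this gives
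\begin{equation}\label{eq:chi}
H_\alpha(\PDG,Q)\le\frac{\E\big[\exp(\langle\bfC x,\bfC x'\rangle/\sigma^2)-1\big]}{4(\alpha-1)}.
\end{equation}
The integrand is bounded independently of $p$. It vanishes unless both $x$ and $x'$ are nonzero, which has probability at most $(2np)^2$.

\emph{Part 2.} Attribute $e_1$ to $u$ and $v$, $e_2$ to $u$, and $e_3$ to $v$. Let $\hat x$ equal $2$ in iterations $1,b+1,2b+1,\dots$ and $0$ elsewhere. Since $e_1$ excludes all three examples, $x=\hat x$ has the same probability $\beta=p^{2\lceil n/b\rceil}$ under variant (B) as in $\PDG$.

Among $b$-separated vectors, $\hat x$ is the unique maximizer of $\|\bfC x\|_2^2=\sum_ix_i^2\|\bfc_i\|_2^2$. Indeed, the $t$th participation of $\hat x$ is as early as possible for every $t$, and its last one has index at least $n-b+1$. The column norms are positive and non-increasing, and they decrease strictly from index $n-b+1$ on. Let $\mu=\|\bfC\hat x\|_2/\sigma$, and let $\mu'<\mu$ be the largest value of $\|\bfC x\|_2/\sigma$ over the other vectors.

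Let $E$ be the event that the second coordinate of the second noisy gradient is at most $0$. This coordinate is $\mathbf{1}[e_3\in B_2]$ plus centered Gaussian noise. Hence $\Pr[E\mid x=\hat x]=1/2>\Pr[E]$, and $\beta':=\Pr[x=\hat x\mid E]>\beta$. The noise in the first column of $Y$ is independent of $(x,E)$. Writing $\gamma_\mu(\alpha)=H_\alpha(\calN(\mu,1),\calN(0,1))$ and keeping only the component $\hat x$, we obtain
\[H_\alpha(\calM(D),\calM(D'))\ge\Pr[E]\,\beta'\,\gamma_\mu(\alpha/\beta').\]
Now fix $\theta\in(\beta/\beta',1)$. Assigning $\theta\alpha$ of the threshold to the component $\hat x$, and the rest to the other components, gives
\[H_\alpha(\PDG,Q)\le\beta\,\gamma_\mu(\theta\alpha/\beta)+\gamma_{\mu'}((1-\theta)\alpha).\]
The formula $\gamma_\mu(e^t)=\Phi(\mu/2-t/\mu)-e^t\Phi(-\mu/2-t/\mu)$ \cite{bw} and the expansion of Mills' ratio give
\[\ln\gamma_\mu(e^t)=-\frac{t^2}{2\mu^2}+\frac t2+O(\ln t)\qquad(t\to\infty).\]
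Since $\theta/\beta>1/\beta'$ and $\mu'<\mu$, both terms of the upper bound are $o(\gamma_\mu(\alpha/\beta'))$ as $\alpha\to\infty$.
\end{proof}

For a numerical instance of the first part, take $n=b=2$, $\bfC=I$, $\sigma=\varepsilon=1$ and $p=10^{-3}$. The numerator of \eqref{eq:chi} is at most $2\,[4p^2(\mathrm{e}-1)+4p^3(\mathrm{e}^2-1)+p^4(\mathrm{e}^4-1)]$, so the claimed $\delta$ is below $2.1\cdot10^{-6}$. The true $\delta$ is at least $p\,(\Phi(-1/2)-\mathrm{e}\,\Phi(-3/2))>1.2\cdot10^{-4}$. The example-level Theorem 5.1 of \cite{dg} is unaffected.

\subsection{Privacy analysis of Algorithm~\ref{alg:multi}}

To apply Theorem~\ref{thm:main} we must condition on the other examples in all iterations, including future ones. A bound on the odds of a single participation suffices for this. The following standard observation is the discrete form of domination by a bound on the conditional intensity \cite{gk}.

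\begin{lemma}\label{lem:odds}
Let $\bar p\in(0,1)$ and $\lambda=\bar p/(1-\bar p)$. Suppose that
\begin{equation}\label{eq:odds}
\Pr[\calB=\calA]\le\lambda\Pr[\calB=\calA\setminus\{v\}]\qquad\text{for every schedule $\calA$ and every pair $v\in\calA$.}
\end{equation}
Then $\Pr[x_i\ge j\mid x_{\le i-b},\calB^{-U}]\le\Pr[\Bin(k,\bar p)\ge j]$ for every unit $U$ and all $i,j$.
\end{lemma}

\begin{proof}
Given the status of all pairs other than $v$, the probability that $v\in\calB$ is at most $\lambda/(1+\lambda)=\bar p$. By averaging, the same holds given any function of those pairs. Condition on $x_{\le i-b}$ and $\calB^{-U}$, and reveal the pairs $(e,i)$ with $e\in U$ one at a time. Each is present with conditional probability at most $\bar p$, so their number is stochastically at most $\Bin(k,\bar p)$.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $\bar p\in(0,1)$ satisfy $q:=1-(1-\bar p)^k\le q_b$, and let $J$ be $\Bin(k,\bar p)$ conditioned on being positive. Suppose that
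\begin{equation}\label{eq:rates}
p_e\le\bar p\,(1-\bar p)^{(b-1)|N(e)|}\qquad\text{for every example } e.
\end{equation}
Then on every attribution, variant (S), and variant (B) with any cap, are $(r,J)$-bounded for the flat envelope $r\equiv q$. Hence the pair $(P,Q)$ of Theorem~\ref{thm:main}, which does not depend on the attribution, is a dominating pair for both. For $b$-banded $\bfC$, its likelihood ratio is computed by \eqref{eq:flat}.
\end{theorem}

\begin{proof}
A unit containing $e$ is a subset of $N(e)$, so $x$ is $b$-separated in both variants. Also $\Pr[\Bin(k,\bar p)\ge j]=q\Pr[J\ge j]$ for $j\ge1$. By Lemma~\ref{lem:odds} it suffices to verify \eqref{eq:odds}.

Put $M_e=(b-1)|N(e)|$ and $\tau_e=p_e/(1-p_e)$. For a set $T$ of examples or of pairs, let $\tau(T)$ be the product of $\tau_e$ over its elements. Since $p_e\le\bar p$ and $1+\lambda=1/(1-\bar p)$, condition \eqref{eq:rates} implies
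\begin{equation}\label{eq:lll}
\tau_e(1+\lambda)^{M_e}\le\lambda.
\end{equation}
In particular $\tau_e\le\lambda$.

\emph{Variant (B).} Let $\Psi(V)=\sum_{T\subseteq V,\,|T|\le B_{\max}}\tau(T)$, and let $V_j(\calA)$ be the eligible set in iteration $j$ under a schedule $\calA=(A_1,\dots,A_n)$. The schedule has positive probability exactly when $A_j\subseteq V_j(\calA)$ and $|A_j|\le B_{\max}$ for all $j$. In that case
\[\Pr[\calB=\calA]=\prod_{j=1}^n\frac{\tau(A_j)}{\Psi(V_j(\calA))}.\]
Deleting a pair $v=(e,i)$ preserves these conditions. Among the eligible sets, it changes only $V_{i+1},\dots,V_{i+b-1}$, each of which gains a subset of $N(e)$. Since $\Psi(V\cup\{e'\})\le(1+\tau_{e'})\Psi(V)\le(1+\lambda)\Psi(V)$, we get
\[\frac{\Pr[\calB=\calA]}{\Pr[\calB=\calA\setminus\{v\}]}\le\tau_e(1+\lambda)^{M_e}\le\lambda.\]

\emph{Variant (S).} Here excluded examples exclude others in turn, so we must delete a whole cascade. Form the acyclic directed graph on pairs that has an edge $(e,i)\to(e',j)$ when $e'\in N(e)$ and $i<j<i+b$. The pair $(e,i)$ has out-degree at most $M_e$. The schedule $\calB$ is the set of sources of the subgraph induced by $\calS=\{(e,i):e\in S_i\}$.

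Call a set $R$ of pairs \emph{rooted at $v$} if $v\in R$ and every element of $R$ is reachable from $v$ inside $R$. Let $\Gamma_v$ be the sum of $\tau(R)$ over these sets. We bound it as one counts witness trees for the Local Lemma \cite{mt}. Removing $v$ from a spanning out-tree of $R$ splits $R\setminus\{v\}$ into disjoint sets rooted at distinct out-neighbors of $v$, and these sets determine $R$. Therefore, for $v=(e,i)$,
\[\Gamma_v\le\tau_e\prod_{v':\,v\to v'}(1+\Gamma_{v'}).\]
Downward induction on $i$, using \eqref{eq:lll}, gives $\Gamma_v\le\lambda$ for all $v$.

Now fix $v\in\calA$, and let $\Omega$ be any set of pairs whose set of sources is $\calA$. Let $\Omega'$ consist of the elements reachable inside $\Omega$ from $\calA\setminus\{v\}$, allowing paths of length zero. The set of sources of $\Omega'$ is exactly $\calA\setminus\{v\}$. The set $R=\Omega\setminus\Omega'$ contains $v$, because $v$ is a source. Every element of $R$ is reachable from some source of $\Omega$, which must be $v$. The path cannot meet $\Omega'$, since its endpoint would then lie in $\Omega'$. So $R$ is rooted at $v$. The map $\Omega\mapsto(\Omega',R)$ is injective, and $\Pr[\calS=\Omega]=\tau(R)\Pr[\calS=\Omega']$. Summing over $\Omega$ gives
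\[\Pr[\calB=\calA]\le\Gamma_v\Pr[\calB=\calA\setminus\{v\}]\le\lambda\Pr[\calB=\calA\setminus\{v\}].\qedhere\]
\end{proof}

The theorem remains valid if some initial batches are discarded as a warm start, because the proof of Lemma~\ref{lem:odds} allows conditioning on any function of the other pairs.

\mypar{Cost of the correction} Suppose that \eqref{eq:rates} holds with equality and there is no cap. An example participates whenever it is sampled and no element of $N(e)$ was sampled in the previous $b-1$ iterations. So in either variant,
\[\Pr[e\in B_i]\ge\bar p\,(1-\bar p)^{2M_e}\ge\bar p\,(1-2M_e\bar p).\]
When $b|N(e)|\bar p$ is small, the example thus participates at nearly the rate that the accountant charges for. An example with a very large neighborhood is sampled much less often. Proposition~\ref{prop:counter}(1) shows that some dependence of $p_e$ on the neighborhood is needed to keep $\delta=O(\bar p^2)$ while the other examples are sampled at a rate of order $\bar p$. We do not claim that Theorem~\ref{thm:multi} is tight on any given attribution.

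\mypar{Uncorrected probabilities} Variant (B) has memory $b-1$, and the proof above shows that its support is closed under deletion. Theorem~\ref{thm:known} therefore gives a valid accountant for the conjectured algorithm of \cite{dg} exactly as it was proposed, for every $p\in(0,1)$ and every given attribution.

\appendix

\section{The Vector-to-Scalar Reduction}

The following is Lemma 4.5 of \cite{mmcc} in the form we use. For completeness we prove it, using Kahane's Gaussian interpolation \cite{kahane}.

\begin{lemma}\label{lem:scalar}
Let $\omega$ be finitely supported and independent of $Z$ and $z$. Let $Y_t=m_t(\omega,Y_{<t})+Z_t$ for $t\in[n]$, where $\|m_t(\omega,\cdot)\|_2\le\mu_t(\omega)$. Then for all $\alpha>0$, and in both orders, $H_\alpha$ between $Y$ and $Z$ is at most $H_\alpha$ between $\mu(\omega)+z$ and $z$.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$, and let $\pi$ be the law of $\omega$. Define
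\[w^t_\omega=\pi_\omega\prod_{i\le t}\exp\Big(\langle m_i(\omega,Z_{<i}),Z_i\rangle-\tfrac12\|m_i(\omega,Z_{<i})\|_2^2\Big).\]
The two divergences between $Y$ and $Z$ equal $\E\,\phi(\sum_\omega w^n_\omega)$ for $\phi(u)=(u-\alpha)_+$ and $\phi(u)=(1-\alpha u)_+$. Both functions are uniform limits of smooth convex functions with bounded first and second derivatives, so we may assume that $\phi$ is of this kind. Let
\[\Theta_t(w)=\E\,\phi\Big(\sum_\omega w_\omega\prod_{i>t}\exp\big(\mu_i(\omega)z_i-\tfrac12\mu_i(\omega)^2\big)\Big).\]
The first and second partial derivatives of $\Theta_t$ are bounded, and the second ones are non-negative.

Condition on $Z_{<t}$, and abbreviate $m_\omega=m_t(\omega,Z_{<t})$ and $\mu_\omega=\mu_t(\omega)$. With $z_t$ independent of $Z_t$, put for $\theta\in[0,1]$
\[X_\omega=\sqrt{1-\theta}\,\langle m_\omega,Z_t\rangle+\sqrt\theta\,\mu_\omega z_t,\qquad W_\omega=w_\omega^{t-1}\exp\big(X_\omega-\tfrac12\mathrm{Var}\,X_\omega\big).\]
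For $0<\theta<1$, Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[\frac{d}{d\theta}\E\,\Theta_t(W)=\frac12\sum_{\omega,\omega'}\big(\mu_\omega\mu_{\omega'}-\langle m_\omega,m_{\omega'}\rangle\big)\,\E\big[W_\omega W_{\omega'}\,\partial_\omega\partial_{\omega'}\Theta_t(W)\big]\ge0.\]
Comparing $\theta=0$ with $\theta=1$ shows that $\E[\Theta_t(w^t)\mid Z_{<t}]\le\Theta_{t-1}(w^{t-1})$. Hence $\E\,\phi(\sum_\omega w_\omega^n)=\E\,\Theta_n(w^n)\le\Theta_0(\pi)$. The right side is the corresponding expectation for $\mu(\omega)+z$ and $z$.
\end{proof}

\section{Capped $b$-Min-Sep Subsampling}\label{app:cap}

Training pipelines often need batches of at most $B_{\max}$ examples. Variant (B) with $N(e)=\{e\}$ and $p_e\equiv p$ achieves this by conditioning each draw of $b$-min-sep subsampling on the cap. In our analysis of this sampler every participation has sensitivity $1$, however often the cap binds. In the truncation analysis of \cite[Appendix D]{dg}, a participation in a truncated iteration is charged a larger sensitivity.

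Let $\tau=p/(1-p)$ and $\Psi(N)=\sum_{t\le B_{\max}}\binom Nt\tau^t$. Given the schedule $h$ of the examples other than $e$, let $N_j$ be the number of them that are eligible in iteration $j$. The product formula in the proof of Theorem~\ref{thm:multi} gives
\[\lambda_i(\{e\})=\mathbf{1}\big[|h_i|<B_{\max}\big]\cdot\tau\prod_{j=i+1}^{\min\{i+b-1,\,n\}}\frac{\Psi(N_j+1)}{\Psi(N_j)}.\]
These numbers depend on $h$ only through its batch sizes. All examples are symmetric, so a single run of the accountant in Theorem~\ref{thm:known} covers the whole dataset. Without a cap, $\lambda_i(\{e\})=p/(1-p)^{\min\{b,\,n-i+1\}}$ and $f_i^0=(1-p)^{-(n-i+1)}$ for $i\le n$, and the ratios $f_i/f_i^0$ satisfy the recursion of \cite[Theorem 5.1]{dg}.

There is also a guarantee that holds uniformly over all caps. Since $\Psi(N+1)\le(1+\tau)\Psi(N)$, condition \eqref{eq:odds} holds with $\lambda=p/(1-p)^b$. So Theorem~\ref{thm:main} applies with the flat envelope
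\[q=\frac{p}{p+(1-p)^b},\]
provided that $q\le q_b$. In the production setting of \cite{dg}, where $b=256$ and $p\approx1.25\cdot10^{-4}$, this gives $q<1.04\,p$, well below $q_b>1.4\cdot10^{-3}$.

\end{document}
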